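# Noise makes underdamped diffusions controllable up to a sharp speed limit set by friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-dependent potential can steer an overdamped Brownian particle between two smooth positive densities on a bounded domain in any time. For a particle with inertia, the state includes the velocity while the force depends only on the position. It has remained unclear which states can then be connected, and how fast. We solve this approximate controllability problem in every dimension. First, we determine the closure of the set of transition operators of the controlled Kramers equation at time $T$. It consists of all Markov operators that increase the supremum of a density by a factor of at most $e^{\gamma T}$, where $\gamma$ is the trace of the friction matrix. This holds for any nonzero noise and fails without noise. Second, we give closed formulas for the optimal total variation error and the minimal time between any two densities. Erasing a bit takes time $(\log 2)/\gamma$, and no finite-time protocol takes the equilibrium of a harmonic trap to that of a quartic trap. The optimal values can be approached with finitely many scalar controls, or with a single neuron.

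## 1. INTRODUCTION

Steering a diffusion from one distribution to another is a basic task in both generative modeling and stochastic thermodynamics. In the first field the control is a neural network. In the second it is a trapping potential, which is varied in order to connect two equilibria faster than natural relaxation allows [15, 10]. For overdamped dynamics the control acts on every coordinate of the state, and Moser's construction connects smooth positive densities on a bounded domain in any time [16, 8]. Local results are also available for localized or scalar controls [6, 1].

Inertia changes the problem. The state is a density in position and velocity, but a trap cannot exert a force that depends on the velocity. General shortcut constructions for underdamped particles use momentum-dependent auxiliary terms [14]. Protocols that use only a potential are known for special families such as harmonic traps [5], and perturbatively near the overdamped limit [18]. See [10] for a review. To our knowledge, there has been no criterion for when two general states can be connected by a potential, and no formula for the time required.

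The closest mathematical work has neither friction nor noise. Turaev [20] and Berger and Turaev [3] approximate Hamiltonian maps by compositions of shears. Kazandjian, Pozzoli and Sigalotti [13] treat controlled mechanical Liouville equations whose approximately reachable densities are the rearrangements of the initial density. There is also a quantum analogue, in which switchable unital noise gives a reachable set described by majorization [9]. In our problem the noise cannot be switched off, and friction produces a positive minimal time.

Our method comes from the study of neural SDEs by Elamvazhuthi, Oymak and Pasqualetti [8], which builds on [7]. There, fast switching lets a narrow network imitate a wide one in a weak sense, and noise turns weak approximation into strong approximation of densities. We apply this principle in phase space. Switching yields Hamiltonian maps that approximate a doubly stochastic operator weakly, and a short exposure to the noise makes the approximation strong. For the rest of the time we suppress the noise with a stiff trap, so that friction compresses the density at the full rate.

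The paper makes two contributions: i) a complete description of the transition operators that position-dependent forces can approximate, and ii) exact formulas for the optimal error and the minimal time between arbitrary densities.

Section 2 states the problem, and Section 3 collects notation and assumptions. The results are in Section 4 and their proofs are in Appendix A.

## 2. Problem Formulation and Motivation

We consider the underdamped Langevin equation for $Z=(X,V)\in\mathbb R^{2d}$,
$$
dX=V\,dt,\qquad dV=\big(F(t,X)-\Gamma V\big)\,dt+\Sigma\,dW. \tag{1}
$$
Here $W$ is a standard Brownian motion in $\mathbb R^d$, and $\Gamma,\Sigma$ are fixed $d\times d$ matrices. The density of $Z$ solves the Kramers equation
$$
\partial_t\rho+v\cdot\nabla_x\rho+\nabla_v\cdot\big((F-\Gamma v)\rho\big)=\tfrac12\nabla_v\cdot(\Sigma\Sigma^{\top}\nabla_v\rho). \tag{2}
$$
A heat bath at unit temperature corresponds to $\Sigma\Sigma^\top=2\Gamma$. In that case a potential $U$ has the equilibrium $\rho\propto e^{-|v|^2/2-U(x)}$. We do not assume this relation.

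The control is the force $F$. We call it *admissible* if it is measurable, locally bounded, locally Lipschitz in $x$ uniformly in $t$, and the solution of (1) from each initial point almost surely exists on $[0,T]$. Our lower bounds hold for all admissible forces, conservative or not.

Our constructions use much smaller classes. Fix a function $\sigma:\mathbb R\to\mathbb R$. The first class is a harmonic trap with one anharmonic term,
$$
F(t,x)=A(t)x+b(t)+c(t)\,\sigma(x_1)\,e_1,\qquad A(t)=A(t)^\top. \tag{3}
$$
The second is a single neuron,
$$
F(t,x)=c(t)\,\sigma\big(w(t)\,e(t)\cdot x+\beta(t)\big)\,e(t),\qquad |e(t)|=1, \tag{4}
$$
with scalar $c,w,\beta$. In both classes the coefficients are piecewise constant, with no restriction on sign or size. All these forces are gradients.

We study the following control problem. *Given densities $f,g$ on $\mathbb R^{2d}$ and a time $T>0$, how close to $g$ can the solution of (2) starting from $f$ be brought at time $T$? More generally, which maps from initial to final densities can be approximated?*

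To see the role of the noise, suppose that $\Sigma=0$. The vector field in (1) has divergence $-\operatorname{tr}\Gamma$, whatever the force. The final density is therefore a rearrangement of one fixed dilation of $f$. The control can stir the density into fine filaments, but it cannot change the volumes of its level sets. Noise averages such filaments. It also spreads the density throughout $[0,T]$, which works against compression. We will show that the first effect can be used fully while the second is made negligible.

## 3. Notation and Preliminaries

Write $z=(x,v)$, $\langle z\rangle=1+|z|$, and $|E|$ for Lebesgue measure. For $p\ge0$ let $\|h\|_{1,p}=\int\langle z\rangle^p|h|$. Let $\mathcal D_p$ be the set of probability densities on $\mathbb R^{2d}$ for which this norm is finite. We set $\mathrm{TV}(f,g)=\frac12\|f-g\|_1$. The push-forward of $f$ by a map $\Phi$ is $\Phi_\#f$. A matrix $M$ is symplectic if $MJM^\top=J$, where $J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$.

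A *Markov operator* is a positive linear operator on $L^1(\mathbb R^{2d})$ that preserves integrals. For $\lambda>0$ define the convex set
$$
\mathcal M_\lambda=\{K\text{ Markov}:\ \|Kh\|_\infty\le\lambda\|h\|_\infty\ \text{ for all }h\in L^1\cap L^\infty\}.
$$
It is closed in the strong operator topology of $L^1$. The operator that sends the initial density of (1) to the final one is denoted by $K^F$.

The *concentration function* of a density $f$ is
$$
\mathcal C_f(s)=\sup_{|E|\le s}\int_Ef=\inf_{r\ge0}\Big\{rs+\int(f-r)_+\Big\},\qquad s\ge0. \tag{5}
$$
The equality is the bathtub principle, and the supremum is attained on a nested family of sets of measure $s$. The function $\mathcal C_f$ is continuous and increases from $0$ to $1$. For $0<m<1$, the least volume that carries mass $m$ is
$$
\mathrm{vol}_f(m)=\min\{s:\mathcal C_f(s)\ge m\}.
$$

**Assumption 1.**

1. **(Friction)** $\Gamma$ is symmetric and positive semidefinite. We write $\gamma=\operatorname{tr}\Gamma$.
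2. **(Noise)** $\Sigma\neq0$.
3. **(Activation)** $\sigma$ is globally Lipschitz and not affine.

Thus the noise may have rank one, and $\sigma$ may be the ReLU, a sigmoid or a sine.

## 4. Analysis

We begin with an obstruction, which is Liouville's theorem applied to each realization of the noise.

**Proposition 1.** *Let $\lambda=e^{\gamma T}$. For every admissible force on $[0,T]$ we have $K^F\in\mathcal M_\lambda$. Moreover, $\mathcal C_{Kf}(s)\le\mathcal C_f(\lambda s)$ for all $K\in\mathcal M_\lambda$, all densities $f$ and all $s\ge0$.*

Our main result is that there is no other obstruction, even when one force must steer several densities at once.

**Theorem 2 (Approximation of Transition Operators).** *Let Assumption 1 hold, and let $T>0$, $\lambda=e^{\gamma T}$ and $p\ge0$. For $f_1,\dots,f_m,g_1,\dots,g_m\in\mathcal D_p$, the following are equivalent.*

1. *The infimum of $\max_i\|K^Ff_i-g_i\|_1$ over admissible forces on $[0,T]$ is zero.*
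2. *The infimum of $\max_i\|Kf_i-g_i\|_1$ over $K\in\mathcal M_\lambda$ is zero.*
3. *The infimum of $\max_i\|K^Ff_i-g_i\|_{1,p}$ over forces (3) on $[0,T]$ is zero.*

*In particular, for either class of forces, the strong closure of $\{K^F\}$ is $\mathcal M_\lambda$.*

The protocol has three stages. A stiff trap first makes the velocities so large that the noise is negligible, while friction still contracts volumes at rate $\gamma$. This stage takes almost all of the time. Fast switching then stirs the compressed density until it is weakly close to the target. Finally, the noise acts for a short time and converts weak closeness into closeness in norm.

For a single pair of densities, the theorem leads to an explicit answer.

**Theorem 3 (Optimal Error and Minimal Time).** *Let Assumption 1 hold. For all densities $f,g$ and all $T>0$,*
$$
\inf_F\ \mathrm{TV}(K^Ff,g)=\sup_{s\ge0}\big[\mathcal C_g(s)-\mathcal C_f(e^{\gamma T}s)\big], \tag{6}
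$$
*where $F$ ranges over either the admissible forces or the forces (3). If $\gamma>0$, this error is zero if and only if*
$$
T\ \ge\ T_*(f,g):=\frac1\gamma\,\sup_{0<m<1}\log^+\frac{\mathrm{vol}_f(m)}{\mathrm{vol}_g(m)}. \tag{7}
$$
*Suppose that the error is zero and $f$ is bounded. Then $g$ can also be approximated in $L^2$. If moreover $f,g\in\mathcal D_p$ and $g\ge e^{-C\langle z\rangle^p}$ for some $C$, then $\mathrm{KL}(K^Ff\,\|\,g)$ can be made arbitrarily small as well.*

The right side of (6) does not depend on $\Sigma$. When $\Sigma=0$, however, $\mathcal C_{K^Ff}(s)=\mathcal C_f(e^{\gamma T}s)$ for every force. The error is then at least the supremum of the *absolute value* of the bracket in (6). Any amount of noise removes one side of this constraint. The link between concentration functions and doubly stochastic operators is classical [17], and a finite-dimensional relative of the distance formula appears in [11].

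**Corollary 4.** *Let Assumption 1 hold with $\gamma>0$.*

1. **(Gaussian states)** *For Gaussians with covariances $C_0$ and $C_1$, $\;T_*=\frac1{2\gamma}\log^+(\det C_0/\det C_1)$.*
2. **(Erasure)** *Let $f_1,\dots,f_N$ be translates of one density, with disjoint supports. One force on $[0,T]$ can bring all of them arbitrarily close to $f_1$ if and only if $T\ge(\log N)/\gamma$.*
3. **(Equilibria without a shortcut)** *Let $f\propto e^{-|v|^2/2-|x|^2/2}$ and $g\propto e^{-|v|^2/2-|x|^4}$. Then $T_*(f,g)=\infty$, while $T_*(g,f)<\infty$.*

By the third statement, finite-time connections between arbitrary equilibria do not exist once inertia is present.

The anharmonic term in (3) matters even for Gaussian states. Let $\Gamma=\gamma_0I$, start from the standard Gaussian, and ask to divide the variances of $x_1$ and $v_1$ by $\Lambda>1$. The minimal time is $(\log\Lambda)/(d\gamma_0)$. With $c\equiv0$, the linear flow $M$ satisfies $MJM^\top=e^{-\gamma_0T}J$, and the final covariance dominates $MM^\top$. The rows $m,m'$ of $M$ for $x_1,v_1$ have Gram determinant at least $(m\cdot Jm')^2=e^{-2\gamma_0T}$. Harmonic traps therefore need $T\ge(\log\Lambda)/\gamma_0$, which is $d$ times longer.

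Finally, nothing is lost by using a network of width one.

**Theorem 5 (Controllability with One Neuron).** *Theorems 2 and 3 remain true with the forces (4) in place of the forces (3).*

## 5. Conclusion

We determined the approximately reachable set of the Kramers equation under position-dependent forces. Noise makes every mixing operation available in arbitrarily short time, and friction alone limits the rate of compression. The positive results concern approximation, and our forces grow without bound as the error tends to its infimum. We do not settle exact attainability for $T>T_*$, or the minimal time under a bound on the force or the work.

## Appendix A. Supplementary Results

**Proof of Proposition 1.** Fix a continuous path $W$. In the variables $(x,v-\Sigma W(t))$, equation (1) is an ordinary differential equation with a locally Lipschitz field of divergence $-\gamma$. By Liouville's formula, the time-$T$ map $\Phi^W$ of (1) is injective on its open domain and multiplies volumes by $1/\lambda$. By admissibility and Fubini's theorem, this domain almost surely has full measure. Hence, for bounded integrable $h\ge0$,
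$$
\mathbb E\int h\,\mathbf 1_E\circ\Phi^W\le\lambda\|h\|_\infty|E|.
$$
Thus $K^F$ maps densities to densities and belongs to $\mathcal M_\lambda$.

Let $K\in\mathcal M_\lambda$. Writing $f=\min(f,r)+(f-r)_+$ gives $\int_EKf\le\lambda r|E|+\int(f-r)_+$. Now apply (5). ∎

From here on, Assumption 1 holds and $p\ge0$ is fixed. The next lemma is the averaging principle behind fast switching.

**Lemma 6.** *Let $Y_n(t,z)$ and $Y(t,z)$ be measurable in $t$, $L$-Lipschitz in $z$, and bounded by $L$ at $z=0$. Suppose that $\int_0^tY_n(s,z)\,ds\to\int_0^tY(s,z)\,ds$ for all $t,z$. Let $\zeta_n\to\zeta$ uniformly be continuous paths starting at $0$. Let $\Phi_n$ be the time-$T$ map of*
$$
z_n(t)=z_0+\int_0^tY_n(s,z_n(s))\,ds+\zeta_n(t),
$$
*and define $\Phi$ likewise. Then $\Phi_n\to\Phi$ pointwise, and $\langle\Phi_n(z)\rangle\le C_{L,T}(1+\|\zeta_n\|_\infty)\langle z\rangle$.*

**Proof.** The growth bound follows from Gronwall's inequality. So does the estimate
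$$
\|z_n-z\|_\infty\le e^{LT}\Big(\|\zeta_n-\zeta\|_\infty+\sup_t\Big|\int_0^t(Y_n-Y)(s,z(s))\,ds\Big|\Big).
$$
Approximating the continuous path $z(\cdot)$ by step functions shows that the last integral tends to zero for each $t$. These integrals are uniformly Lipschitz in $t$, so the convergence is uniform. ∎

The main example is the switching scheme of [7, 8]. If $Y=Y^1+\dots+Y^N$ is autonomous, let $Y_n$ have period $T/n$ and equal $NY^k$ on the $k$-th of $N$ equal parts of each period.

**Lemma 7.** *Let $\Phi_n,\Phi$ be homeomorphisms of $\mathbb R^{2d}$ that multiply volumes by constants $j_n,j$, with $j_n\to j>0$. Suppose that $\Phi_n\to\Phi$ pointwise and $\langle\Phi_n(z)\rangle\le C\langle z\rangle$. Then $\|\Phi_{n\#}f-\Phi_\#f\|_{1,p}\to0$ for all $f\in\mathcal D_p$. If the maps are random, the hypotheses hold almost surely, and $\mathbb EC^p<\infty$, then the expectations converge in the same norm.*

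**Proof.** The push-forwards have operator norm at most $C^p$, so we may assume that $f$ is bounded. By dominated convergence, $\Phi_{n\#}f\to\Phi_\#f$ weakly as measures, and their $\|\cdot\|_{1,p}$ norms converge. Also
$$
\|\Phi_{n\#}f\|_2^2=j_n^{-1}\|f\|_2^2\longrightarrow\|\Phi_\#f\|_2^2.
$$
Hence the convergence is strong in $L^2$, and so holds in measure. Scheffé's lemma gives the claim. The random case follows by dominated convergence. ∎

In particular, Lemma 7 applies to random maps $z\mapsto M_nz+\zeta_n$ when $M_n$ tends to an invertible matrix and $\zeta_n$ is a centered Gaussian with covariance tending to zero. To see this, realize all the $\zeta_n$ as linear images of one standard Gaussian.

Let $K$ be a Markov operator that is bounded for $\|\cdot\|_{1,p}$, and let $T\ge0$. We write $K\in\mathcal A_T$ if, for every finite family $f_i\in\mathcal D_p$ and every $\epsilon>0$, some force (3) of duration within $\epsilon$ of $T$ satisfies $\|K^Ff_i-Kf_i\|_{1,p}<\epsilon$ for all $i$. These classes have two properties.

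* **(Composition)** If $K\in\mathcal A_T$ and $K'\in\mathcal A_{T'}$, then $K'K\in\mathcal A_{T+T'}$. Indeed, first choose $F'$ approximating $K'$ on the densities $Kf_i$. The operator $K^{F'}$ is bounded, by the growth estimate in Lemma 6. Then approximate $K$ on the $f_i$ accurately enough.
* **(Limits)** If $K_n\in\mathcal A_{T_n}$, $T_n\to T$, and $\|K_nf-Kf\|_{1,p}\to0$ for each $f\in\mathcal D_p$, then $K\in\mathcal A_T$.

Let $\mathcal G$ be the semigroup of bi-Lipschitz volume-preserving maps $\Phi$ with $\Phi_\#\in\mathcal A_0$. We first show that it contains the linear building blocks. Dilations are used in a similar way to shorten control times for Schrödinger equations in [2].

**Lemma 8.** *$\mathcal G$ contains the kick $(x,v)\mapsto(x,v+F_0(x))$ for each time-independent force $F_0$ of the form (3). It also contains every affine symplectic map.*

**Proof.** Apply $F_0/\tau$ for time $\tau$, and rescale time to $[0,1]$. The field becomes $(\tau v,\,F_0(x)-\tau\Gamma v)$, and the noise has the law of $\sqrt\tau\,(0,\Sigma W)$. As $\tau\to0$, Lemmas 6 and 7 give the kick.

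A flight of duration $\tau$ with zero force is the random map
$$
(x,v)\mapsto(x+\Theta v+\xi,\ e^{-\tau\Gamma}v+\eta),\qquad\Theta=\int_0^\tau e^{-t\Gamma}dt=\tau I+O(\tau^2).
$$
Here $(\xi,\eta)$ is a centered Gaussian with $\mathbb E|\xi|^2=O(\tau^3)$ and $\mathbb E|\eta|^2=O(\tau)$.

Fix $a>0$. Precede the flight by the kick $(a-1)\Theta^{-1}x$. Follow it by the kick $-Bx$, where $B=(1-a^{-1})e^{-\tau\Gamma}\Theta^{-1}$. Both matrices are symmetric. The composition is
$$
(x,v)\mapsto\big(ax+\Theta v+\xi,\ a^{-1}e^{-\tau\Gamma}v+\eta-B\xi\big),
$$
and its operator lies in $\mathcal A_\tau$. Since $\mathbb E|B\xi|^2=O(\tau)$, letting $\tau\to0$ shows that $S_a(x,v)=(ax,v/a)$ belongs to $\mathcal G$.

Next apply $S_a$, the flight and $S_{1/a}$ in this order, with $a=\sqrt\tau$. The result is
$$
(x,v)\mapsto\big(x+\tau^{-1}\Theta v+\tau^{-1/2}\xi,\ e^{-\tau\Gamma}v+\tau^{1/2}\eta\big).
$$
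In the limit, the shear $(x,v)\mapsto(x+v,v)$ belongs to $\mathcal G$.

This shear, the kick $-x$ and the shear again compose to $J$. Hence $J$ and $J^{-1}=J^3$ lie in $\mathcal G$. Conjugating affine kicks by $J$ gives all maps $(x,v)\mapsto(x+Av+b,v)$ with $A$ symmetric. Together with the affine kicks, these generate the affine symplectic group. ∎

Conjugation turns the anharmonic term into an arbitrary Hamiltonian neuron on phase space. We combine such neurons by switching, using a ridgelet representation as in [19].

**Lemma 9.** *For $H\in C_c^\infty(\mathbb R^{2d})$, the time-one map of $\dot z=J\nabla H(z)$ belongs to $\mathcal G$.*

**Proof.** Let $a\in\mathbb R^{2d}\setminus\{0\}$ and $\beta\in\mathbb R$. Since $a\cdot Ja=0$, the field $Y_{a,\beta}(z)=\sigma(a\cdot z+\beta)Ja$ is divergence free and has the flow $z\mapsto z+tY_{a,\beta}(z)$.

For $a=\bar e:=(e_1,0)$ and $\beta=0$, this flow is a kick. In general, choose a symplectic $M$ with $M^\top\bar e=a$. Since $M^{-1}J=JM^\top$, conjugating the kick by $z\mapsto Mz+\beta\bar e$ gives the flow of $Y_{a,\beta}$. So this flow lies in $\mathcal G$ for all real $t$. By switching and Lemmas 6 and 7, so does the flow of every finite linear combination of these fields.

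Let $\varphi$ be a primitive of $\sigma$. It has at most quadratic growth and is not a polynomial, so its Fourier transform is not supported at the origin. Hence there is a Schwartz function $\psi$ with $\hat\psi\in C_c^\infty(\mathbb R\setminus\{0\})$ and $\int\varphi\psi=1$. Define a Schwartz function $u$ on $\mathbb R^{2d}\times\mathbb R$ by
$$
\hat u(k,\xi)=H(k/\xi)\,\hat\psi(\xi).
$$
For fixed $z$, the function $r\mapsto\int u(a,r-a\cdot z)\,da$ has Fourier transform $\hat u(\xi z,\xi)=H(z)\hat\psi(\xi)$. It therefore equals $H(z)\psi(r)$. Integrating against $\varphi$ gives
$$
H(z)=\iint\varphi(a\cdot z+\beta)\,u(a,\beta)\,da\,d\beta.
$$
Replace $u$ by its real part and differentiate to obtain
$$
J\nabla H=\iint Y_{a,\beta}\,u(a,\beta)\,da\,d\beta.
$$
Because $u$ decays rapidly, truncated Riemann sums converge pointwise to $J\nabla H$, with uniformly bounded Lipschitz constants and values at the origin. Lemmas 6 and 7 complete the proof. ∎

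Call $K\in\mathcal M_1$ *local* if, for some cube $\Omega=[-R,R]^{2d}$, it maps $L^1(\Omega)$ into itself and fixes every function that vanishes on $\Omega$. Then $K\mathbf 1_\Omega=\mathbf 1_\Omega$. The next lemma combines Brown's approximation of Markov operators by transformations [4] with Katok's exchange of cubes [12]. Grid permutations are also used in [13].

**Lemma 10.** *If $K$ is local, there are $\Phi_n\in\mathcal G$, equal to the identity outside $\Omega$, such that $\Phi_{n\#}f\to Kf$ weakly as measures for every density $f$.*

**Proof.** Consider two cubes of a coordinate grid that share a face. After a translation, their union is $Q'\times Q''$. Here $Q'=[-l_1,l_1]\times[-l_2,l_2]$ lies in a plane $y=(x_k,v_k)$, and $Q''$ is a cube in the remaining coordinates $y''$. For a large integer $q$, put
$$
N(y)=\big((y_1/l_1)^{2q}+(y_2/l_2)^{2q}\big)^{1/q}.
$$
The set $\{N<1\}$ lies in $Q'$ and nearly fills it. Since $N$ is homogeneous of degree two, its nonzero Hamiltonian orbits have a common period $2t_0$. Since $N$ is even, its flow at time $t_0$ is $y\mapsto-y$.

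Let $H=\chi(N(y))\chi''(y'')$. Here $\chi\in C_c^\infty(0,1)$ equals $t_0r$ for $r\in[\epsilon,1-\epsilon]$. The smooth cutoff $\chi''$ is supported inside $Q''$ and equals $1$ on an open set of nearly full measure. The time-one map of $H$ lies in $\mathcal G$ and is the identity outside the two cubes. Off a set of arbitrarily small measure, it equals $(y,y'')\mapsto(-y,y'')$ on their union, and so exchanges them.

Such transpositions generate all permutations of a grid of $\Omega$. Since the maps preserve volume, the exceptional measures at most add under composition. Thus $\mathcal G$ realizes every permutation of the grid up to a set of arbitrarily small measure.

Now divide $\Omega$ into dyadic cubes $Q_i$ of generation $n$, and put $m_{ij}=\int_{Q_j}K\mathbf 1_{Q_i}$. Every row and column sum equals $|Q_1|$. Subdivide further into cubes of a small volume $\nu$. Some permutation of the small cubes sends at least $\lfloor m_{ij}/\nu\rfloor$ of them from $Q_i$ to $Q_j$, for all $i,j$. Taking $\nu$ and the exceptional set small, we obtain $\Phi_n\in\mathcal G$ with
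$$
\sum_{i,j}\Big|\,|Q_i\cap\Phi_n^{-1}Q_j|-m_{ij}\Big|\le\frac1n.
$$
Let $h$ be the indicator of a fixed dyadic cube, and let $\psi\in C(\Omega)$. For large $n$,
$$
\Big|\int\psi\,(\Phi_{n\#}h-Kh)\Big|\le2|\Omega|\max_j\operatorname{osc}_{Q_j}\psi+\frac{\|\psi\|_\infty}{n}\longrightarrow0.
$$
These indicators span a dense subspace of $L^1(\Omega)$, and all the operators are contractions. On functions vanishing on $\Omega$ they all act as the identity. ∎

The following step is the only one that uses $\Sigma\ne0$.

**Proposition 11 (Smoothing).** *Every local operator belongs to $\mathcal A_0$.*

**Proof.** Let $e\ne0$ be in the range of $\Sigma$. Choose a symmetric matrix $A_0$ for which $e$ is cyclic, such as an irreducible tridiagonal matrix in an orthonormal basis starting with $e/|e|$. With the force $\omega^2A_0x$, the drift matrix in the variables $(\omega x,v)$ is
$$
\omega\begin{pmatrix}0&I\\A_0&-\Gamma/\omega\end{pmatrix}.
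$$
The vector $(0,e)$ is cyclic for this matrix when the block $\Gamma/\omega$ is omitted. It therefore remains cyclic for large $\omega$. Fix such an $\omega$.

By the Kalman rank condition, the corresponding transition operator is
$$
P_\tau h(z)=\int G_\tau(z-M_\tau y)\,h(y)\,dy,\qquad\tau>0,
$$
where $M_\tau$ is invertible and $G_\tau$ is a nondegenerate Gaussian density. By Lemmas 6 and 7, the family $(P_\tau)_{\tau\ge0}$ is locally bounded and strongly continuous for $\|\cdot\|_{1,p}$.

Let $K$ be local, take $\Phi_n$ from Lemma 10, and let $f\in\mathcal D_p$. The functions $h_n=\Phi_{n\#}f-Kf$ are supported in $\Omega$, satisfy $\|h_n\|_1\le2$, and tend weakly to zero as measures. Hence $P_\tau h_n\to0$ pointwise, and
$$
|P_\tau h_n(z)|\le2\sup_{y\in\Omega}G_\tau(z-M_\tau y).
$$
Dominated convergence gives $\|P_\tau h_n\|_{1,p}\to0$. Since $P_\tau\Phi_{n\#}\in\mathcal A_\tau$, we get $P_\tau K\in\mathcal A_\tau$. Now let $\tau\to0$. ∎

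**Lemma 12 (Compression).** *For each $T>0$ there is a matrix $M$ with $\det M=e^{-\gamma T}$ and $M_\#\in\mathcal A_T$.*

**Proof.** Apply $S_{1/\sqrt\omega}$, then the force $-\omega^2x$ for time $T$, and then $S_{\sqrt\omega}$. The resulting operator lies in $\mathcal A_T$. It is the transition operator of
$$
dX=\omega V\,dt,\qquad dV=(-\omega X-\Gamma V)\,dt+\omega^{-1/2}\Sigma\,dW.
$$
Since $\Gamma\ge0$, the deterministic flow $M_\omega(t)$ does not increase Euclidean norms. Its determinant is $e^{-\gamma t}$. The stochastic part of the solution is therefore a centered Gaussian with second moment at most $T\operatorname{tr}(\Sigma\Sigma^\top)/\omega$. By compactness, $M_\omega(T)$ converges along some sequence $\omega\to\infty$ to a matrix $M$ of determinant $e^{-\gamma T}$. Apply Lemma 7. ∎

The last lemma reduces general operators to local ones and controls the moments.

**Lemma 13.** *Let $f_i,g_i\in\mathcal D_p$ be finite families with $\inf_{K\in\mathcal M_1}\max_i\|Kf_i-g_i\|_1=0$. Then the infimum of $\max_i\|K'f_i-g_i\|_{1,p}$ over local operators $K'$ is zero.*

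**Proof.** Fix $\Omega=[-R,R]^{2d}$ and $K\in\mathcal M_1$ with $\|Kf_i-g_i\|_1\le\epsilon$ for all $i$. The function $r=\mathbf 1_\Omega(1-K\mathbf 1_\Omega)$ is nonnegative, and $\int r=\int_{\Omega^c}K\mathbf 1_\Omega$. Define
$$
K'h=\mathbf 1_{\Omega^c}h+\mathbf 1_\Omega K(\mathbf 1_\Omega h)+\frac{r}{\int r}\int_{\Omega^c}K(\mathbf 1_\Omega h).
$$
If $r=0$, then $K$ preserves $L^1(\Omega)$ and we omit the last term.

This operator is Markov. If $0\le h\le1$, then $K'h\le K\mathbf 1_\Omega+r=1$ on $\Omega$. So $K'$ is local. Moreover,
$$
\|K'f_i-g_i\|_{L^1(\Omega)}\le\epsilon+\int_{\Omega^c}f_i+\int_{\Omega^c}Kf_i\le2\epsilon+\int_{\Omega^c}(f_i+g_i).
$$
For $z\in\Omega$ and $z'\notin\Omega$ we have $\langle z\rangle\le1+\sqrt{2d}R\le\sqrt{2d}\,\langle z'\rangle$. It follows that
$$
\|K'f_i-g_i\|_{1,p}\le2\epsilon(1+\sqrt{2d}R)^p+\big(1+(2d)^{p/2}\big)\int_{\Omega^c}\langle z\rangle^p(f_i+g_i).
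$$
Choose $R$ large, and then $\epsilon$ small. ∎

**Proof of Theorem 2.** Statement 3 implies statement 1, which implies statement 2 by Proposition 1.

Assume statement 2, and fix $0<\tau<T$. Lemma 12 gives $M$ with $\det M=e^{-\gamma(T-\tau)}$ and $M_\#\in\mathcal A_{T-\tau}$. Let $D_\tau z=e^{\gamma\tau/(2d)}z$. For every $K\in\mathcal M_\lambda$,
$$
D_{\tau\#}\,K\,(M^{-1})_\#\in\mathcal M_1.
$$
Hence Lemma 13 applies to the densities $M_\#f_i$ and $D_{\tau\#}g_i$. By Proposition 11 and composition, there are forces $F_n$ of the form (3), with durations $T_n\to T-\tau$, such that $K^{F_n}f_i\to D_{\tau\#}g_i$ in $\|\cdot\|_{1,p}$.

Extend each $F_n$ up to time $T$ by the linear force of Proposition 11. The final densities $P_{T-T_n}K^{F_n}f_i$ converge to $P_\tau D_{\tau\#}g_i$. These tend to $g_i$ as $\tau\to0$, which proves statement 3.

For the last assertion, take $p=0$ and $g_i=Kf_i$, and recall that $\mathcal M_\lambda$ is strongly closed. ∎

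**Proof of Theorem 3.** Let $\lambda=e^{\gamma T}$, and let $\delta\ge0$ be the right side of (6). By Theorem 2, the left side equals $\inf_{K\in\mathcal M_\lambda}\mathrm{TV}(Kf,g)$. Since $\mathrm{TV}(Kf,g)\ge\mathcal C_g(s)-\mathcal C_{Kf}(s)$, Proposition 1 shows that this infimum is at least $\delta$.

The set $\mathcal M_\lambda f$ is convex and consists of densities. By the Hahn–Banach theorem,
$$
\inf_{K\in\mathcal M_\lambda}\mathrm{TV}(Kf,g)=\sup_{0\le\psi\le1}\Big[\int\psi g-\sup_{K\in\mathcal M_\lambda}\int\psi\,Kf\Big].
$$
Approximating $\psi$ from below, we may restrict to finite sums $\psi=\sum_k\alpha_k\mathbf 1_{E_k}$, where $\alpha_k>0$, $\sum_k\alpha_k\le1$, and the $E_k$ are bounded and nested.

Choose nested sets $E_k'$ with $|E'_k|=\lambda|E_k|$ and $\int_{E'_k}f=\mathcal C_f(\lambda|E_k|)$. Two measurable subsets of Euclidean space with the same finite or infinite measure are isomorphic as measure spaces. Hence there is a bijection $\Phi$, modulo null sets, that divides volumes by $\lambda$ and maps each $E'_k$ onto $E_k$. Then $\Phi_\#\in\mathcal M_\lambda$, and the bracket is at most
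$$
\sum_k\alpha_k\big[\mathcal C_g(|E_k|)-\mathcal C_f(\lambda|E_k|)\big]\le\delta.
$$
This proves (6). By continuity of the concentration functions, $\delta=0$ if and only if $\mathrm{vol}_f(m)\le\lambda\,\mathrm{vol}_g(m)$ for all $0<m<1$. This is (7).

Now let $\delta=0$ and let $f$ be bounded. The approximating densities $\rho_n=K^{F_n}f$, and hence their limit $g$, are bounded by $\lambda\|f\|_\infty$. So convergence in $L^1$ implies convergence in $L^2$.

Under the remaining hypotheses, Theorem 2 lets us arrange that $\|\rho_n-g\|_{1,p}\to0$. The inequality $a\log(a/b)\le(a-b)_+(1+\log^+(a/b))$ and the lower bound on $g$ then give
$$
\mathrm{KL}(\rho_n\|g)\le C'\|\rho_n-g\|_{1,p}\longrightarrow0.\qquad ∎
$$

**Proof of Corollary 4.** For Gaussians, $\mathrm{vol}_f/\mathrm{vol}_g$ is the constant $(\det C_0/\det C_1)^{1/2}$. This gives the first statement.

For the second, the mixture $f=N^{-1}\sum_if_i$ satisfies $\mathrm{vol}_f=N\,\mathrm{vol}_{f_1}$. So $T\ge(\log N)/\gamma$ is necessary. Conversely, consider the map that translates the support of each $f_i$ onto that of $f_1$ and fixes all other points. Its push-forward lies in $\mathcal M_N$ and sends every $f_i$ to $f_1$. Theorem 2 applies whenever $e^{\gamma T}\ge N$.

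For the third, each density is proportional to $e^{-\mathcal H}$, where $|\{\mathcal H\le E\}|$ is a constant multiple of $E^\alpha$. The exponent is $\alpha=d$ for $f$ and $\alpha=3d/4$ for $g$. Thus $\mathcal H$ has a Gamma distribution of shape $\alpha$, and $\mathrm{vol}(1-\epsilon)$ has order $(\log(1/\epsilon))^\alpha$ as $\epsilon\to0$.

The continuous positive function $\mathrm{vol}_f/\mathrm{vol}_g$ therefore tends to infinity as $m\to1$. It tends to $\|g\|_\infty/\|f\|_\infty$ as $m\to0$. So it is unbounded, while its reciprocal is bounded. ∎

**Proof of Theorem 5.** By the composition argument above, it suffices to approximate the transition operator of a time-independent force (3) over a given duration. Diagonalizing $A$ writes this force as a sum of a constant, one neuron, and multiples of fields $(e\cdot x)e$.

A constant force is a neuron with $w=0$. Since $\sigma$ is Lipschitz and nonconstant, it has a nonzero derivative at some point $\beta$. Then
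$$
\frac{\sigma(\beta+\epsilon\,e\cdot x)-\sigma(\beta)}{\epsilon\,\sigma'(\beta)}\,e\longrightarrow(e\cdot x)\,e\qquad(\epsilon\to0),
$$
pointwise and with uniformly bounded Lipschitz constants. Thus the force is a limit, in the sense of Lemma 6, of finite sums of neurons. Each such sum is in turn a limit of switched single neurons.

Apply Lemmas 6 and 7 along each Brownian path at both stages. This gives convergence of the final densities in $\|\cdot\|_{1,p}$. ∎

## References

[1] F. Alabau-Boussouira, P. Cannarsa, C. Urbani. Bilinear control of evolution equations with unbounded lower order terms. Application to the Fokker–Planck equation. *C. R. Math.* 362, 2024.

[2] K. Beauchard, E. Pozzoli. Examples of small-time controllable Schrödinger equations. arXiv preprint, 2024.

[3] P. Berger, D. Turaev. Generators of groups of Hamiltonian maps. arXiv preprint, 2022.

[4] J. R. Brown. Approximation theorems for Markov operators. *Pacific J. Math.* 16, 1966.

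[5] M. Chupeau, S. Ciliberto, D. Guéry-Odelin, E. Trizac. Engineered swift equilibration for Brownian objects: from underdamped to overdamped dynamics. *New J. Phys.* 20, 2018.

[6] M. Duprez, P. Lissy. Bilinear local controllability to the trajectories of the Fokker–Planck equation with a localized control. arXiv:1909.02831.

[7] K. Elamvazhuthi, B. Gharesifard, A. Bertozzi, S. Osher. Neural ODE control for trajectory approximation of continuity equation. *IEEE Control Syst. Lett.* 6, 2022.

[8] K. Elamvazhuthi, S. Oymak, F. Pasqualetti. Noise in the reverse process improves the approximation capabilities of diffusion models. arXiv preprint, 2023.

[9] F. vom Ende, G. Dirr, M. Keyl, T. Schulte-Herbrüggen. Reachability in infinite-dimensional unital open quantum systems with switchable GKS–Lindblad generators. *Open Syst. Inf. Dyn.* 26, 2019.

[10] D. Guéry-Odelin, C. Jarzynski, C. A. Plata, A. Prados, E. Trizac. Driving rapidly while remaining in control: classical shortcuts from Hamiltonian to stochastic dynamics. *Rep. Prog. Phys.* 86, 2023.

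[11] M. Horodecki, J. Oppenheim, C. Sparaciari. Extremal distributions under approximate majorization. *J. Phys. A* 51, 2018.

[12] A. Katok. Ergodic perturbations of degenerate integrable Hamiltonian systems. *Math. USSR Izv.* 7, 1973.

[13] B. Kazandjian, E. Pozzoli, M. Sigalotti. Orbits and attainable Hamiltonian diffeomorphisms of mechanical Liouville equations. arXiv preprint, 2025.

[14] G. Li, H. T. Quan, Z. C. Tu. Shortcuts to isothermality and nonequilibrium work relations. *Phys. Rev. E* 96, 2017.

[15] I. A. Martínez, A. Petrosyan, D. Guéry-Odelin, E. Trizac, S. Ciliberto. Engineered swift equilibration of a Brownian particle. *Nature Physics* 12, 2016.

[16] J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.* 120, 1965.

[17] J. V. Ryff. Orbits of $L^1$-functions under doubly stochastic transformations. *Trans. Amer. Math. Soc.* 117, 1965.

[18] J. Sanders, M. Baldovin, P. Muratore-Ginanneschi. Optimal control of underdamped systems: an analytic approach. *J. Stat. Phys.* 191, 2024.

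[19] S. Sonoda, N. Murata. Neural network with unbounded activation functions is universal approximator. *Appl. Comput. Harmon. Anal.* 43, 2017.

[20] D. Turaev. Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps. *Nonlinearity* 16, 2003.
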